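# The Hierarchical Time Minimizing Transportation Problem: Two Levels in Subquartic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two level hierarchical time minimizing transportation problem, the links are divided into two levels and the sum of the two bottleneck times is minimized. Sonia and Puri solved it by generating the efficient pairs of shipment times one after another. With $N$ sources and destinations, this approach has a quartic worst-case bound even if every subproblem is solved in linear time. For uncapacitated links and integer availabilities and requirements of total $U$, it is shown here that all efficient pairs and a global minimizer can be found deterministically in $O(N^{3.58}\log U)$ arithmetic operations. This exponent uses a 2026 preprint bound on rectangular matrix multiplication; earlier published bounds give $O(N^{3.65}\log U)$. The method extends to any fixed number of levels. The two level problem is also shown to be at least as hard as detecting a 4-clique.

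**Key Words:** Time minimizing transportation problem, hierarchical optimization, concave minimization, minimum ratio cycle, matrix multiplication.

**AMS subject classification:** 90C08, 90C26, 90C27, 68Q25.

## 1 Introduction

Bottleneck transportation problems are concave minimization problems that can be solved in polynomial time. Their study goes back to Hammer (1969) and Garfinkel and Rao (1971). There are $m$ sources $i\in I$ with availabilities $a_i$ and $n$ destinations $j\in J$ with requirements $b_j$, and link $(i,j)$ takes time $t_{ij}\ge0$. Shipments move in parallel, so a schedule lasts as long as its slowest used link.

Sonia and Puri (2004) introduced a hierarchical version. A leader ships over the Level-I links, a follower completes the shipment over the Level-II links, and the two durations are added. Their main theorem obtains the global minimum from a sequence of pairs of shipment times. Each pair requires one time minimizing and one cost minimizing transportation problem, and the number of pairs is $O(mn)$.

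Sharma et al. (2015) gave another iterative algorithm, and Xie et al. (2017) reduced the subproblems to feasible flow computations. Write $N=m+n$ and $U=\sum a_i$. Combining such a threshold search with almost linear time maximum flow (Chen et al. (2022), van den Brand et al. (2023)) gives the bound $(mn)^{2+o(1)}\log U$. For $m=n$ this is $N^{4+o(1)}\log U$, and no smaller exponent appears to have been published. A faster flow algorithm would not lower this exponent, since there are order $N^2$ thresholds and each subproblem has order $N^2$ links.

In the present paper the exponent is lowered to $3.58$ for integer data and uncapacitated links. For three levels the corresponding exponent falls from $6$ to $5.55$. The subproblems are solved without being read in full. Each one is decided by about $N$ questions of the form "does this node have a neighbour in that set?", where the sets undergo about $N$ changes in all. Subproblems with nearby thresholds share most of their links, so their questions can be answered together by matrix multiplication.

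Several ideas are borrowed.

- Potential reduction by minimum ratio cycles is due to Chen et al. (2022), and its incremental form to van den Brand, Liu and Sidford (2023).
- Liu (2025) reads dual variables off auxiliary edges in that framework.
- Blikstad et al. (2022) solve bipartite matching with nearly linearly many separation queries.
- The entropy argument in Theorem 2.1 is that of Khandekar et al. (2007).
- The counting of short paths in Theorem 2.2 uses the greedy spanner of Althöfer et al. (1993).
- The rounding in Theorem 2.3 is a standard proximity argument (see Orlin (1988)).
- Trabelsi (2026) uses matrix products to verify given certificates for many flow problems on one graph in subquartic time. Here the solutions have to be found.

Section 2 gives the model and the proofs, ending with the main theorem. The algorithm is stated in Section 3 and illustrated in Section 4. Section 5 contains concluding remarks and the reduction from 4-clique.

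## 2 Theoretical Development

Let the $a_i$ and $b_j$ be non-negative integers with $\sum a_i=\sum b_j=U\ge2$, and let

$$S=\Big\{X\ge0:\ \sum_j x_{ij}=a_i\ (i\in I),\ \ \sum_i x_{ij}=b_j\ (j\in J)\Big\}.$$

Partition $I\times J$ into levels $L_1,\dots,L_k$, where $k\ge2$ is fixed. Let $T_l(X)$ be the largest $t_{ij}$ with $(i,j)\in L_l$ and $x_{ij}>0$, or zero if there is none. The problem is

$$\min_{X\in S}\ \big[T_1(X)+\dots+T_k(X)\big].\tag{HTP}$$

For $k=2$ this is the problem of Sonia and Puri. The componentwise minimal vectors $(T_1(X),\dots,T_k(X))$ are called *efficient*. A set of links is *feasible* if it contains the support of some $X\in S$.

Running times count arithmetic operations, including comparisons and roundings. The following known results are used.

**(R1) Minimum ratio cycle solver** (Chen et al. (2024), Definition 3.7 and Theorem 3.8, with accuracy equal to the step size). Consider a directed multigraph with at most $M$ vertices and edges. Its edges have stored lengths $\bar\ell_e>0$ and gradients $\bar g_e$, with $\bar\ell_e$, $1/\bar\ell_e$ and $|\bar g_e|$ polynomially bounded. Flows may have either sign. Given $q,\Gamma\in(0,1)$, a deterministic data structure maintains a flow $f$. For some $\gamma=M^{o(1)}$, each *call* does one of the following:

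- It adds to $f$ a circulation $\Delta$ with $\sum\bar\ell_e|\Delta_e|\le\Gamma$ and $\bar g\cdot\Delta\le-q\Gamma$, and *reports* some edges with their flows.
- It certifies that every circulation satisfies $\bar g\cdot\Delta\ge-\gamma q\sum\bar\ell_e|\Delta_e|$.

An unreported edge satisfies $\bar\ell_e|f_e-\bar f_e|\le\Gamma$, where $\bar f_e$ is its flow when last reported, inserted or initialized. Reported edges may be given new lengths and gradients, and edges may be inserted with zero flow. The first $\nu$ calls make at most $\nu/q$ reports. Each call, report, update and insertion takes amortized time $M^{o(1)}$. Initializing, or reading the whole flow, takes time $M^{1+o(1)}$.

**(R2) Expander decomposition** (Chuzhoy et al. (2020), Corollary 7.7). Given an undirected multigraph with $\mu$ edges and $\delta\in(0,1]$, its vertices can be partitioned deterministically in time $\mu^{1+o(1)}$ so that at most $\delta\mu$ edges join different parts and each part induces a graph of conductance at least $\delta/\mu^{o(1)}$.

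**(R3) Maximum flow** (van den Brand et al. (2023)). With $\mu$ arcs and polynomially bounded integer data, an integral maximum flow can be found deterministically in time $\mu^{1+o(1)}$.

**(R4) Matrix multiplication.** Let $\omega(z)$ be the exponent of multiplying an $N\times N$ matrix by an $N\times N^z$ matrix. It is convex in $z$. Alman et al. (2025) prove $\omega(1.5)\le2.794633$ and $\omega(2)\le3.250035$. Uznański (2026, Corollary 1.2) proves $\omega(z)\le1+z+1/(4z)$ for $z\ge1/2$ in characteristic zero.

Below, $K$ is a large integer, and $A\lesssim A'$ means $A\le K^{o(1)}A'$.

The first theorem concerns a way of grouping abstract objects called *tokens*. There are $Q$ *tiers*, and in each tier a token has at most one *hub*. Whenever a token is given a hub, a new *spoke* is created between them. Spokes are never removed. A spoke is *current* until its token loses that hub or is given one again in that tier. Two tokens are *together* if they have the same hub in some tier.

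An adversary repeatedly presents a *join*, which is a pair of distinct tokens that are not together. Tokens start without hubs, and hubs are assigned only in response to joins.

**Theorem 2.1.** *Let $Q$ be fixed, and suppose that at most $B=K^Q$ tokens occur. Hubs can be assigned deterministically so that:*

*(i) the number of joins is $\lesssim B$;*

*(ii) the number of spokes and the total time are $\lesssim BK$;*

*(iii) for every set $Z$ of tokens,*
$$\sum_{\text{hubs }H}\min\{n_H(Z),\,n_H(\bar Z)\}\ \lesssim\ K^2\cdot\#\{\text{joins separated by }Z\},$$
*where $n_H(Z)$ counts all spokes between $H$ and $Z$.*

**Proof.** Put $h_j=K^{Q-j}$ for $j=1,\dots,Q$. Tier $j$ has a set of members, divided into parts with one hub each. Every member $u$ is *hot* or *cold*. It also has an *anchor* $\operatorname{anc}(u)$, and its hub is that of the part containing its anchor. A new member is cold, is its own anchor and forms a new singleton part. The members of tier $j+1$ are the hot members of tier $j$.

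A join $\{u,v\}$ is handled as follows. Make both tokens members of tier 1 if necessary. Take the first tier $j$ in which one of them, say $v$, is cold. In that tier, *record* the pair $\{\operatorname{anc}(u),v\}$, set $\operatorname{anc}(u)=v$, give $u$ the hub of $v$, and make both tokens hot.

If tier $j$ now has at least $h_j$ hot members, its current *epoch* is complete, and three things happen.

1. All later tiers are emptied of members and recorded pairs.
2. All members of tier $j$ become cold and become their own anchors.
3. These members are repartitioned by applying (R2) to the recorded pairs of the tier, with $\delta$ chosen so that at most $h_j/100$ pairs join different parts. Each part receives a new hub.

Since $h_Q=1$, a tier in which one of the two tokens is cold always exists. Tier $j$ has at most $Kh_j$ members.

*Number of epochs.* Fix a tier, write $h=h_j$, and consider a *run*, meaning a period in which the tier is not emptied. Every epoch records at most $h$ pairs, and a complete one records at least $h/2$. Each of these pairs joins different parts, because the joined tokens were not together.

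Within an epoch, a token is the cold end $v$ at most once. It occurs as $\operatorname{anc}(u)$ at most twice, once for itself and once for the token anchored to it. The pairs of a complete epoch thus form a graph of maximum degree 3, which contains a matching of size at least $h/10$.

For the analysis, give every token $u$ that is a member during the run a probability distribution $\pi_u$, initially concentrated at $u$. After each complete epoch, replace the two distributions of every matched pair by their average.

Consider the partition in force during some complete epoch. Call the mass of $\pi_u$ outside the part of $u$ the *leak* of $u$. An earlier averaging within a part preserved the total leak, and one across parts raised it by at most 1. So the total leak is at most $h/100$, and at most $h/25$ tokens have leak above $1/4$.

Hence at least $h/20$ matched pairs have distributions at total variation distance at least $1/2$. By Pinsker's inequality, averaging such a pair raises the sum of the entropies by at least $1/4$. No averaging lowers this sum, and it never exceeds $Kh\ln B$. A run therefore has at most $R=80K\ln B$ complete epochs.

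It follows that tier $j$ has at most $(R+1)^j\lesssim K^j$ epochs altogether. Each has at most $h_j$ joins, and accounts for $\lesssim Kh_j$ spokes and time. This proves (i) and (ii).

*Proof of (iii).* The hub of a part $Y$ has one spoke for each member of $Y$. It has one more spoke, to $u$, for each join $\{u,v\}$ of the epoch whose cold end $v$ lies in $Y$. Each $v$ occurs in this way at most once. The term of this hub in (iii) is thus at most $2\min\{|Y\cap Z|,|Y\setminus Z|\}$ plus the number of these joins separated by $Z$.

In (R2), $\delta\ge1/(100R)$. So $\min\{|Y\cap Z|,|Y\setminus Z|\}$ is $\lesssim K$ times the number of recorded pairs inside $Y$ separated by $Z$. The ends of a recorded pair are connected by a path of at most two joins of the run, and each join lies on at most two such paths.

One epoch therefore contributes $\lesssim K$ times the number of separated joins handled in its run. A run has at most $R+1$ epochs, and each join is handled in exactly one run of one tier. Summing gives (iii). □

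The next theorem decides feasibility without reading all the arcs. Its algorithm maintains sets of nodes, initially empty, by single insertions and deletions. It sees the graph only through *queries*. A query names a node $u$ and a maintained set, and returns an out-neighbour (or, if so requested, an in-neighbour) of $u$ in the set, or states that there is none.

**Theorem 2.2.** *Fix $\varepsilon>0$. Let $G$ be an acyclic digraph on $N$ nodes with uncapacitated arcs. Let $d$ be an integer vector with $\sum d_v=0$ and $\sum|d_v|\le N^4$. A deterministic algorithm finds a non-negative integral flow with net inflow $d_v$ at each node $v$, or shows that none exists, using $O(N^{1+\varepsilon})$ time, set updates and queries.*

**Proof.** Fix an integer $D\ge\max\{40,73/\varepsilon\}$, assume that $N$ is large, and put

$$K=\lceil N^{1/D}\rceil,\quad P=K^{D+33},\quad B=P/K,\quad q=K^{-9},\quad\Gamma=K^{-14},\quad\eta=K^{-4}.$$

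The algorithm builds a sparse auxiliary network on the nodes of $G$ and some hubs. Its flow $f$, kept by (R1), has net inflow $\tau d_v$ at each node $v$ and zero at each hub. The multiplier $\tau$ is increased until the flow through the hubs can be disregarded. Each edge has a convex *energy* $\Phi_e(f_e)$ and a length $\ell_e$.

*Springs.* A spring is an edge with a weight $w$, a range $r$ and a centre $z$. Its stretch is $\sigma=(f_e-z)/r$, its energy is $w\sigma^2/2$, and its length is $w/r$. Thus $\Phi_e'=\ell_e\sigma$. Every spring starts with weight $K^2$.

Whenever the flow of a spring is reported or read and $|\sigma|\ge1$, the spring is *released*: $z$ becomes $f_e$ and $w$ is doubled. After any such release, every edge that was reported or read gets the stored values $\bar\ell_e=\ell_e$ and $\bar g_e=\Phi_e'(f_e)$.

*Spokes.* There are scales $s=1,\dots,8D$. A spoke of scale $s$ is a spring from a hub to a node, with range $K^{s+2}$ and initial centre 0. Its initial length is $K^{-s}$.

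Scale 1 has a single hub, the *root*, with one current spoke to every node. If that spoke is released, a new current spoke is inserted at once.

Each scale $s\ge2$ has its own copy of the structure of Theorem 2.1, in which every node has one *live* token. A spoke to a token is inserted as an edge to the token's node. If a current spoke of a live token is released, the node at once receives a new live token at that scale, without hubs. All old spokes remain in the network.

*Labels.* A *position* is either the root or a tier of a scale $s\ge2$. Order the constantly many positions by decreasing scale. At each position a node has a *name*, which is the identifier of its hub there (through its live token if $s\ge2$), or a private identifier if it has no hub. If it has a hub, it also has the *label* $\lfloor K^{s+7}\bar g\rfloor$, where $\bar g$ is the stored gradient of its current spoke. This spoke has never been released, so $|\bar g|\le K^{-s}$ and there are $O(K^7)$ possible labels.

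The *deciding position* of an arc $(i,j)$ is the first position at which $i$ and $j$ have the same name. The arc is *suspect* if $\operatorname{label}(j)\ge\operatorname{label}(i)-1$ there.

*Relaxation.* To *relax* is to call (R1) until it gives a certificate. Since $\gamma q\le K^{-8}$, there is then no negative cycle when each edge costs $K^{-8}\bar\ell_e+\bar g_e$ forwards and $K^{-8}\bar\ell_e-\bar g_e$ backwards. So there are potentials $y$ with

$$|y_v-y_u-\bar g_e|\le K^{-8}\bar\ell_e\quad\text{for every edge }e=(u,v).\tag{2.1}$$

They are used only in the analysis. The root spokes give $|y_j-y_i|\le3/K$ for all nodes $i,j$. If the deciding position of $(i,j)$ has scale $s$, the two spokes there give

$$y_j-y_i>-3K^{-s-7}\ \text{ if the arc is suspect},\qquad y_j-y_i<0\ \text{ otherwise}.\tag{2.2}$$

*The procedure.* Start with $\tau=N^{-4}$ and flow $\tau d_v$ on the root spoke of each node $v$. Repeatedly relax, search for a suspect arc, and perform (A) or (B).

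**(A) A suspect arc $(i,j)$ is found.** Insert a *probe* from $i$ to $j$. This is an edge of length $1/(1+\max\{f_e,0\})$, whose energy is $-\ln(1+f_e)$ for $f_e\ge0$ and $-f_e+f_e^2/2$ for $f_e<0$. Relax, and put $c=1+\bar f_e$.

For a probe, $|\bar g_e|\ge\bar\ell_e$. So (2.1) and $|y_j-y_i|\le3/K$ give $|\bar g_e|\le6/K$, whence

$$c\ge K/6,\qquad\bar g_e=-1/c,\qquad y_j-y_i\le-1/(2c).\tag{2.3}$$

Turn the probe into an *arc spring* with range $c/K$ and centre $\bar f_e+c/K^4$. Its gradient at $\bar f_e$ is still $-1/c$. Its length is now $K^3/c$, but the stored length stays $1/c$ until its flow is next reported or read.

Let $s=\max\{1,\lfloor\log_Kc\rfloor-5\}$. If $s\ge2$ and the live tokens of $i$ and $j$ at scale $s$ are not together, present them as a join. Otherwise call the probe *idle*.

**(B) No arc is suspect.** Obtain the whole flow. If $\sum_ef_e\Phi_e'(f_e)>P$, stop and answer "infeasible". Otherwise multiply $f$ and $\tau$ by $1+\eta$, treat all the new flows as read, and reinitialize (R1). If now $\tau>N^3$, stop and solve the problem by (R3), using only the arcs that have been probed.

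The analysis has six parts. Parts 1–4 apply as long as

$$\text{at most }P\text{ probes have been inserted, and releases have added total weight at most }P\sqrt K.\tag{2.4}$$

They will show that neither limit is ever reached.

*1. Springs stay near their initial centres.* There are at most $PK^{-3/2}$ releases, so each scale has at most $B$ tokens. By Theorem 2.1 there are $\lesssim P/K$ joins and $\lesssim P$ spokes. The total weight of all springs is therefore $\lesssim PK^2$, and each spring is released $O(\log N)$ times.

Inductively, every spring satisfies $|\sigma|\le2$ and $|f_e|\le2Kr$. Indeed, $|\sigma|<1$ at $\bar f_e$. Between readings, the calls change $\sigma$ by at most $2\Gamma/(\bar\ell_er)\le2K\Gamma$, and a multiplication in (B) changes it by at most $2K\eta$. Each release thus moves the centre by at most $2r$, and $f_e$ stays within $O(r\log N)$ of the initial centre. Hence

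$$|f_e|\lesssim K^{s+2}\text{ on spokes of scale }s,\qquad c/2\le f_e\le2c\text{ on arc springs},\qquad\sum_{\rm springs}\ell_e|f_e|\lesssim PK^3.\tag{2.5}$$

*2. A cut inequality.* Let $Y$ be a set of nodes that no arc spring or probe enters. The root spokes carry total absolute flow $\lesssim PK^3$, which is less than $N^2$.

Flow is conserved at every other hub. So its net flow into $Y$ is at most its largest absolute spoke flow times the smaller of its numbers of spokes to $Y$ and to the complement. By (2.5) and Theorem 2.1(iii), the hubs of scale $s$ together deliver $\lesssim K^{s+4}$ for each join of that scale separated by $Y$.

Each such join has its own arc spring leaving $Y$, and that spring carries at least $K^{s+5}/2$. The arc springs therefore carry out of $Y$ at least as much as these hubs bring in. Consequently

$$\tau d(Y)\le N^2-(\text{flow on the probe, if there is one leaving }Y).\tag{2.6}$$

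For a probe on $(i,j)$, take for $Y$ the initial segment, ending at $i$, of a topological order of $G$. The flow on the probe is then at most $N^2+N^7$ at all times. In particular $c\le N^8$, so the scale chosen in (A) exists.

*3. Energy.* Every edge has $\bar g_e=\Phi_e'(\bar f_e)$, and every spring has $\bar\ell_e\le\ell_e$. On the interval $\bar\ell_e|f_e-\bar f_e|\le2\Gamma$, every edge satisfies $\Phi_e''\le2K^4\bar\ell_e^{\,2}$. On this interval,

$$|\Phi_e'(f_e)-\bar g_e|\le4K^4\Gamma\bar\ell_e\le q\bar\ell_e/2.\tag{2.7}$$

So every call that changes $f$ lowers the total energy by at least $q\Gamma/2=K^{-23}/2$.

The total energy starts at most 1, and by Part 2 it is always at least $-O(\log N)$. New edges have zero energy. Turning a probe into a spring adds $O(\log N)$. A multiplication in (B) adds

$$\eta\sum f_e\Phi_e'(f_e)+\frac{\eta^2}{2}\sum\frac{w_ef_e^2}{r_e^2}\ \le\ \eta P+2\eta^2K^2\sum w_e\ \lesssim\ \eta P,$$

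and there are $O(\eta^{-1}\log N)$ multiplications. All increases of energy therefore total $\lesssim P$.

A release that adds weight $w$ removes energy at least $w/2$. So the added weight is $\lesssim P$, even when a release about to take place is included. The second limit in (2.4) is never reached. It also follows that there are $\lesssim PK^{23}$ calls and $\lesssim PK^{32}$ reports, and that the numbers given to (R1) are polynomially bounded.

*4. Number of probes.* Only $\lesssim P/K$ probes cause a join, and at most $PK^{-3/2}$ arc springs have been released. It remains to count the idle probes whose springs have not been released.

Consider such a probe on $(i,j)$, with parameters $c$ and $s$. Let $y^-$ be the potentials just before its insertion and $y^+$ those after its relaxation. After that relaxation, $i$ and $j$ have a common hub of scale $s$. They had one before it too, since relaxation gives no token a hub. Their deciding position therefore had scale at least $s$. As $c<K^{s+6}$, (2.2) and (2.3) give

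$$(y^-_j-y^-_i)-(y^+_j-y^+_i)\ \ge\ \frac1{2c}-\frac3{Kc}\ \ge\ \frac1{4c}.\tag{2.8}$$

Take any undirected path between $i$ and $j$ made of at most $2\log_2N$ earlier unreleased arc springs, each with parameter at least $c/2$. Their stored lengths are at most $2K^3/c$. If none of them had been reported during this relaxation, (2.1) would bound the left side of (2.8) by $8K^{-5}(\log_2N)/c$. Hence every such path contains an edge reported during this relaxation.

Divide the probes being counted into $O(\log N)$ classes according to $\lfloor\log_2c\rfloor$. Within a class, distribute the edges into layers $1,2,\dots$ in order of creation. Put each edge into the first layer in which its ends are not yet connected by a path of at most $2\log_2N$ edges.

A layer has girth above $2\log_2N$, so it has $O(N)$ edges. An edge of layer $p$ has $p-1$ edge-disjoint short paths in the earlier layers, so its relaxation made at least $p-1$ reports. A class of size $\nu$ thus accounts for $\Omega(\nu^2/N)-\nu$ reports. By Part 3 and $N\le PK^{-33}$,

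$$\nu\lesssim N+\sqrt{NPK^{32}}\lesssim PK^{-1/2}.$$

So the first limit in (2.4) is never reached either, and the procedure stops.

*5. Correctness.* Suppose that the answer is "infeasible". By (2.1), (2.5) and (2.7),

$$\tau\,d\cdot y=\sum_{e=(u,v)}f_e(y_v-y_u)\ge\sum_ef_e\Phi_e'(f_e)-2K^{-8}\sum_e\ell_e|f_e|>0.$$

No arc is suspect, so (2.2) gives $y_j<y_i$ on every arc $(i,j)$ of $G$. A non-negative flow meeting $d$ would give $d\cdot y\le0$. Hence there is none.

Suppose instead that $\tau>N^3$. By (2.6) and integrality, $d(Y)\le0$ for every set $Y$ that no probed arc enters. By the max-flow min-cut theorem, the at most $P$ probed arcs support a feasible flow, and (R3) finds an integral one.

*6. Finding suspect arcs.* Write names as strings of $O(\log N)$ bits. A *key* specifies a position, a name and a label at that position, and, for each earlier position, the index and value of one bit of the name there. A node matches $(\log N)^{O(1)}$ keys.

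Some nodes are *filed*. For each key, maintain the set of filed nodes that match it. The invariant is that no suspect arc joins two filed nodes. Initially no node is filed, and a node is unfiled whenever one of its names or labels changes.

To search, take an unfiled node $u$. The filed nodes $v$ for which an arc $(u,v)$ would be suspect form a union of $\lesssim K^7$ maintained sets. Their keys have the name of $u$ at the chosen position, a label at least $\operatorname{label}(u)-1$, and at each earlier position a bit opposite to that of $u$. Arcs $(v,u)$ are treated symmetrically. Querying these sets either finds a suspect arc or permits $u$ to be filed. When every node is filed, no arc is suspect.

Names and labels change only through reports, releases, the creation or expiry of current spokes, and the readings in (B). So there are $\lesssim PK^{32}$ such changes. The total of time, set updates and queries is $\lesssim PK^{39}=O(N^{1+72/D})$. □

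The following theorem answers the queries of many similar problems together, and removes the bound on the size of the data.

**Theorem 2.3.** *Fix $\varepsilon>0$ and $\beta\in[3/2,2]$ with*

$$\omega\big((k-1)\beta\big)\le(k+1)\beta-2,\tag{2.9}$$

*and put $W=\lceil N^\beta\rceil$. Suppose that at most $W^{k-1}$ link sets are given, each as a common set $E_0$ plus a list of at most $kW$ extra links. All of them can be tested for feasibility, and an integral schedule found for each feasible one, deterministically in time $O(W^kN^\varepsilon\log U)$.*

**Proof.** *Reduction to small data.* Consider one link set, and let $a,b$ be the quantities still to be shipped, of total $R$. If $R\le4N^3$, apply Theorem 2.2 directly. Otherwise put

$$\xi=\lfloor R/(4N^3)\rfloor,\qquad a_i'=\lfloor a_i/\xi\rfloor,\qquad b_j'=\lfloor b_j/\xi\rfloor,\qquad F=\lceil R/\xi\rceil-N.$$

In the usual maximum flow network for $a/\xi$ and $b/\xi$, rounding lowers every finite cut by less than $N$. So if the remaining problem is feasible, $F$ units can be shipped within the bounds $a',b'$.

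To test this, add a dummy source of availability $\sum b_j'-F$, linked to all real destinations. Also add a dummy destination of requirement $\sum a_i'-F$, linked from all real sources. The dummy links are regarded as part of $E_0$. This balanced problem has total $O(N^3)$, so Theorem 2.2 applies. If it is infeasible, so is the link set.

Otherwise let $x'$ be the solution found, and ship $\xi\max\{x_{ij}'-N,0\}$ permanently on each real link. Feasibility of the remainder is unchanged. Indeed, if a full solution exists, then $\xi x'$ can be completed along simple augmenting paths carrying $R-\xi F\le\xi N$ in total, and these lower no link by more than $\xi N$. The new remaining total is at most $\xi N+\xi Nmn\le R/2$. Thus $O(\log U)$ applications of Theorem 2.2 suffice.

*The extra links.* Put $\lambda=\lceil N^{\beta-1}\rceil\ge\sqrt N$. At each source and each destination, divide the incident extra links into as few groups of size at most $\lambda$ as possible. Create a node of zero demand for each group. Add an arc from each source to each of its group nodes, and to each destination from each of its group nodes. Replace every extra link by an arc between its two group nodes.

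The resulting network is equivalent and acyclic, and has $O(N)$ nodes. Each node meets at most $\lambda+1$ arcs outside $E_0$. A query examines those arcs directly.

*The common links.* Number the nodes, and let $A$ be the symmetric adjacency matrix of $E_0$. For a maintained set $Y$ and a dyadic interval $Z$ of node numbers, store the product of $A$ with an earlier indicator vector of $Y\cap Z$. Store with it the list of subsequent changes to $Y\cap Z$. Initially the product is zero and is not stored. When the list reaches length $\lambda$, request a fresh product and empty the list.

The number of $E_0$-neighbours of a node in $Y\cap Z$ is then available in time $O(\lambda)$. A neighbour in $Y$ is found by bisection in time $O(\lambda\log N)$. Each set update affects $O(\log N)$ lists.

Use Theorem 2.2 with a small $\varepsilon'$ in place of $\varepsilon$. Each link set requests $O(N^{2-\beta+2\varepsilon'}\log U)$ products. Its other work, including writing the requested vectors, takes time $O(N^{\beta+2\varepsilon'}\log U)$.

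*Sharing the products.* Advance the computation for every link set until it stops or requests a product. Answer all the requests with one multiplication of $A$ by a matrix having at most $W^{k-1}$ columns, and repeat. By (2.9), these multiplications take total time

$$O\big(N^{2-\beta+\omega((k-1)\beta)+3\varepsilon'}\log U\big)=O\big(N^{k\beta+3\varepsilon'}\log U\big).$$

The other work satisfies the same bound. Take $\varepsilon'=\varepsilon/3$. □

The last theorem of this section is the main result.

**Theorem 2.4.** *Fix $k\ge2$, $\varepsilon>0$ and $\beta\in[3/2,2]$ satisfying (2.9). For integer availabilities and requirements and uncapacitated links, all efficient time vectors and an integral global minimizer of* (HTP) *can be found deterministically in time*

$$O\big((mn+N^\beta)^{k-1}N^{\beta+\varepsilon}\log U\big).$$

*With the bound of Uznański in (R4), one may take $\beta=\big(3+\sqrt{9+2/(k-1)}\big)/4$. The time is then $O(N^{3.58}\log U)$ for two levels and $O(N^{5.55}\log U)$ for three.*

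**Proof.** Sort each level by time. Let $\alpha_l(p)$ be the time of the $p$-th link of $L_l$, with $\alpha_l(0)=0$. Let $E(p_1,\dots,p_k)$ consist of the first $p_l$ links of each $L_l$, where an index above $|L_l|$ selects the whole level.

Choose the least $\rho$ with $2^\rho\ge|L_k|+2$. For $p=(p_1,\dots,p_{k-1})$ with $0\le p_l\le|L_l|$, let $\psi(p)$ be the least $p_k$ for which $E(p,p_k)$ is feasible. If there is none, put $\psi(p)=2^\rho-1$. The function $\psi$ is non-increasing in each coordinate.

Find the binary digits of all the values $\psi(p)$ simultaneously, most significant first. For the digit of value $2^h$, test $E(p,\theta(p))$, where

$$\theta(p)=2^{h+1}\big\lfloor\psi(p)/2^{h+1}\big\rfloor+2^h-1$$

is determined by the digits already known. The digit is zero exactly when this set is feasible.

Divide the grid of index vectors into boxes of side $W$. Since $\theta$ is non-increasing, no test point $(p,\theta(p))$ exceeds another in all $k$ coordinates. Each line of boxes in the direction $(1,\dots,1)$ therefore contains at most one box with test points. So $O((mn/W+1)^{k-1})$ boxes are occupied.

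A box contains at most $W^{k-1}$ test points. Each of their link sets consists of the link set of the box's lowest corner and at most $kW$ extra links. Applying Theorem 2.3 to every occupied box, for each of the $O(\log N)$ digits, determines $\psi$ within the stated time.

Consider the vectors

$$\big(\alpha_1(p_1),\dots,\alpha_{k-1}(p_{k-1}),\alpha_k(\psi(p))\big),\qquad\psi(p)\le|L_k|.\tag{2.10}$$

Each is componentwise at least the time vector of some schedule. Conversely, the time vector of any schedule is at least one of them: take for $p_l$ the index of the last link of $L_l$ that it uses, or zero if it uses none. Hence the minimal vectors in (2.10) are exactly the efficient ones, and the least coordinate sum is the optimal value of (HTP).

To list the minimal vectors, keep in each of the first $k-1$ levels only the largest index for each time value. A remaining vector is minimal exactly when lowering any one of these times to the preceding value destroys feasibility or raises the last time. This takes constant time per vector. One further application of Theorem 2.3 gives an optimal schedule.

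Finally, by (R4), condition (2.9) holds if $8\beta^2-12\beta\ge1/(k-1)$. The stated $\beta$ gives equality. It is below $1.5792$ for $k=2$ and below $1.5406$ for $k=3$. □

**Remark 2.1.** A subquartic bound does not depend on the 2026 estimate. Convexity and the bounds of Alman et al. give $\omega(1.642)<2.924<3(1.642)-2$. So $\beta=1.642$ is admissible for $k=2$, and the time is $O(N^{3.65}\log U)$. If $\omega(1)=2$, then $\beta=3/2$ is admissible and the time is $O(N^{3.5+\varepsilon}\log U)$.

## 3 Algorithm

**Step 1** Sort the links of each level by time. Set $h=\rho-1$.

**Step 2** From the known digits of $\psi$, form the test points $(p,\theta(p))$ and group them into boxes of side $W$.

**Step 3** In each occupied box, start one computation for every test point. Each computation rounds the data as in Theorem 2.3 and solves the rounded problems by the procedure of Theorem 2.2.

**Step 4** Advance each computation of the box until it stops or requests a product. Answer the requests by one matrix multiplication. Repeat until all have stopped.

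**Step 5** Set the digit of value $2^h$ in $\psi(p)$ to 0 if the tested set is feasible, and to 1 otherwise. If $h>0$, lower $h$ by one and go to Step 2.

**Step 6** List the minimal vectors in (2.10). Choose one with the least sum and compute a schedule on its link set.

## 4 Numerical Illustration

The following $2\times3$ problem illustrates the search in Theorem 2.4. At this size the feasibility tests are made by inspection. The times of Level-I links are in bold.

| | $D_1$ | $D_2$ | $D_3$ | $a_i$ |
|---|---|---|---|---|
| $S_1$ | **1** | 4 | **6** | 4 |
| $S_2$ | 7 | **3** | 2 | 5 |
| $b_j$ | 3 | 3 | 3 | |

The sorted Level-I times are $1,3,6$ and the sorted Level-II times are $2,4,7$, so $\rho=3$. The table gives the tested index $\theta(p)$ and whether the link set is feasible.

| | $p=0$ | $p=1$ | $p=2$ | $p=3$ |
|---|---|---|---|---|
| $h=2$ | 3, no | 3, yes | 3, yes | 3, yes |
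| $h=1$ | 5, no | 1, no | 1, no | 1, yes |
| $h=0$ | 6, no | 2, no | 2, yes | 0, no |
| $\psi(p)$ | 7 (infeasible) | 3 | 2 | 1 |

All tests in a row are known before any of them is made, which is what allows them to be batched. The efficient pairs are $(1,7)$, $(3,4)$ and $(6,2)$. The optimal value is 7, attained by $x_{11}=3$, $x_{12}=1$, $x_{22}=2$, $x_{23}=3$.

## 5 Concluding Remarks

(a) For two levels, Theorem 2.4 improves on $(mn)^{2+o(1)}\log U$ by a power of $N$ whenever $\min\{m,n\}\ge N^{0.58}$. The bound depends on $\log U$, so it is not strongly polynomial, whereas the method of Sonia and Puri can be run with strongly polynomial subroutines. The constants are large, and no practical advantage is claimed.

(b) Any subquartic algorithm for the problem gives a subquartic algorithm for 4-clique detection. All known algorithms of that kind use fast matrix multiplication or related algebraic methods. The reduction is in the spirit of that of Abboud et al. (2019) for all-pairs cuts.

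**Theorem 5.1.** *Given a graph on $\nu$ vertices, one can construct in time $O(\nu^2)$ a two level instance of* (HTP) *with $N=O(\nu)$ and $U=O(\nu^2)$ whose optimal value determines whether the graph contains a 4-clique.*

**Proof.** Discard isolated vertices. Number the ordered adjacent pairs $(a,b)$ lexicographically as *instants* $0,\dots,Z$. The instants with first entry $a$ form *phase* $a$.

Build a network with four copies $V_1,\dots,V_4$ of the vertex set, each of these nodes having capacity 1. Permanent arcs lead from a unit supply to $V_1$, from $V_l$ to $V_{l+1}$ along the edges of the graph, and from $V_4$ to a unit demand.

At instant $(a,b)$, call *open* the copies of $b$ in $V_1,V_4$ and the neighbours of $a$ in $V_2,V_3$. The other nodes of the four copies are *closed*, and their number $r_a$ depends only on $a$. A path from the unit supply to the unit demand through open nodes exists exactly when $a$ and $b$ lie in a 4-clique.

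For each $a$, add a supply $u_a$ and a demand $w_a$ of amount $r_a$, and six nodes $u_a^\pm,w_a^\pm,z_a^\pm$ of capacity $r_a$. Add the following arcs, omitting any that would exist at no instant.

- The arcs $u_a\to z_a^-\to w_a$ exist before phase $a$, and $u_a\to z_a^+\to w_a$ exist after it.
- The arcs $u_a\to u_a^\pm$ exist from the start of the phase onwards, and $w_a^\pm\to w_a$ exist until its end.
- The instants of the phase at which a node $v$ is closed form an initial and a final segment. If the initial segment is non-empty, $u_a^-\to v\to w_a^-$ exist until its end. If the final segment is non-empty, $u_a^+\to v\to w_a^+$ exist from its start onwards.

Outside phase $a$, one of $u_a,w_a$ can use only the route through $z_a^\pm$, so that route exhausts both. During the phase, $u_a$ must send one unit into every closed node, and $w_a$ must receive one unit from each. Only the open nodes remain for the unit supply. So the network is feasible at instant $(a,b)$ exactly when $a$ and $b$ lie in a 4-clique.

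Replace each node of capacity $r$ by a source and a destination of amount $r$, joined by a permanent link. Each arc becomes a link from the source of its tail to the destination of its head. A link existing from instant $\theta$ onwards is put in Level-I with time $\theta$, and a permanent link has time 0. A link existing until $\theta$ is put in Level-II with time $Z-\theta$. All other links get time $Z+1$.

A schedule has $T_1+T_2\le Z$ exactly when all its links exist at a common instant. The optimal value is therefore at most $Z$ exactly when there is a 4-clique. □

(c) Link capacities and a strongly polynomial version are not treated here. A gap also remains between the exponent $3.58$ and the exponent $\omega(2)\le3.125$ of the standard 4-clique algorithm.
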